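# Default Swap Games with Reversible Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a perpetual credit default swap whose terms can be stepped up and down $n$ times in total. Either party may use the next right, without delay, by paying the other a fixed positive fee. Default is the first passage time of an arbitrary Lévy process. With equal fees, an even number of rights is worth nothing and an odd number is worth exactly one right. With unequal fees, the party with the higher fee needs to act at only one instant, at which all remaining rights are used up. For even $n$, the rights are worth, to the other party, an unlimited switching option minus an American call on that option, struck at $n/2$ times the fee difference. The error is $O(1/n)$, uniformly in the larger fee. For spectrally negative processes with a non-atomic Lévy measure, and with the smaller fee below the change in notional, we compute this limit by scale functions. If in addition the Lévy density is nonincreasing, the exercise regions are of threshold type for every $n$. For other densities this can fail already at $n=2$.

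**Keywords:** optimal stopping games; optimal switching; Lévy processes; scale function; credit default swaps

**Mathematics Subject Classification:** 91A15, 60G40, 60G51, 91G40

## 1. Introduction

In the default swap game of Egami, Leung and Yamazaki [4], the two sides of a credit default swap (CDS) share one right to change the premium and the notional. Whoever uses it pays a fee to the other. For spectrally negative Lévy processes, [4] solves this game by two thresholds and shows that the step-up and step-down contracts are mirror images. Repeated adjustments are mentioned there as a topic for future work.

This paper asks what happens when a step can be *taken back*. The contract alternates between high and low terms, and the parties draw on a common stock of $n$ rights. Each can undo the other's move, but doing so depletes the stock. Let $\gamma$ be the smaller fee and $\delta\ge0$ the difference between the fees. For every Lévy process we prove the following.

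- If $\delta=0$, only the parity of $n$ matters (Theorem 3.1).
- The party with the higher fee in effect holds a single stopping right. Using it starts an instantaneous cascade of moves and countermoves that exhausts the stock (Theorem 3.1).
- If $\delta>0$ is fixed and $n\to\infty$, the party with the lower fee obtains the value of sole control, however small $\delta$ is (Corollary 3.1).
- The change between these regimes occurs when $\delta$ is of order $1/n$. For even $n$, the rights are worth, to the party with the lower fee,

$$\text{(value of sole control)}-\text{(American call on that value with strike }n\delta/2),$$

up to an explicit error of order $\min(\delta,1/n)$. For odd $n$, the one-right value is added (Theorem 3.2).

For spectrally negative processes satisfying Assumption 4.1, we express both terms through the scale function and the one-right solution. We also obtain a Nash equilibrium for every $n$ when there is no Gaussian part, or when the lower exercise regions are nonempty. The regions are of threshold type if the Lévy density is nonincreasing. In contrast to the one-right game, some condition on the jumps is needed.

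The difficulty is that both obstacles in each round depend on the value of the next round, and the value functions need not converge as $n$ grows. We first replace one obstacle by an explicit function. We then enclose the value between two quantities built from one-player problems.

The one-player, one-right contract is studied in [10], and one-right stopping games for general Lévy processes in [1]. Dynamic programming for games with several shared rights is due to Dolinsky, Iron and Kifer [3, 7]. The closest model to ours is that of Hamadène and Mu [6], where two players operate one cyclic switch arbitrarily often, in a diffusion model with finite horizon. They prove that a value exists under a no-free-loop condition, which for our fees excludes exactly $\delta=0$. Li and Ludkovski [11] treat nonzero-sum switching games, including games with finitely many moves. The representation of a Dynkin game by two coupled stopping problems goes back to Bismut [2]; see [12] for its switching interpretation. Undoing an opponent's move is a familiar device in combinatorial game theory. To our knowledge, the results listed above are new.

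Section 2 formulates the game, and Section 3 treats general Lévy processes. Section 4 treats the spectrally negative case. Section 5 gives examples and Section 6 concludes. The proofs are collected in the Appendix.

## 2. Game Formulation

Let $X$ be a real Lévy process with its usual filtration, started at $x>0$ under $\mathbb P^x$. For $A\ge0$ put $\sigma_A:=\inf\{t\ge0:X_t\le A\}$. Default occurs at $\sigma_0$, and the interest rate is $r>0$. For a function $f$ on $(0,\infty)$ we write

$$D_t:=e^{-rt}1_{\{t<\sigma_0\}},\qquad [f]_t:=D_tf(X_t),$$

both being zero for $t\ge\sigma_0$ and for $t=\infty$.

The high terms exceed the low terms by $p>0$ in premium rate and by $\alpha>0$ in notional. The buyer's fee is $\gamma_b>0$ and the seller's is $\gamma_s>0$.

Put $\rho_0=0$. In round $j=1,\dots,n$ the buyer and the seller choose stopping times $\tau^j,\sigma^j\ge\rho_{j-1}$, knowing when and by whom the earlier rights were used. Let $\rho_j:=\tau^j\wedge\sigma^j$. If $\rho_j<\sigma_0$, the terms change and whoever stopped pays their fee to the other party. As in [4], a tie produces one change and both fees. Several rounds may end at the same time.

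### 2.1. Decomposition and Symmetry

Let $\zeta(x):=\mathbb E^x(e^{-r\sigma_0})$. To the buyer, a permanent step-up is worth

$$C:=\alpha\zeta-\frac pr(1-\zeta).$$

Put $z:=C$ if the *last* right is a step-up, and $z:=-C$ if it is a step-down. By the strong Markov property, the buyer's expected cash flow is the value of the vanilla CDS at the initial terms plus

$$\mathbb E^x\sum_{j=1}^n D_{\rho_j}\Big((-1)^{n-j}z(X_{\rho_j})-\gamma_b1_{\{\tau^j\le\sigma^j\}}+\gamma_s1_{\{\sigma^j\le\tau^j\}}\Big).\tag{2.1}$$

The buyer maximizes (2.1) and the seller minimizes it.

Let $\mathcal B$ be the class of bounded measurable $f$ for which $[f]$ is a.s. right-continuous under every $\mathbb P^x$. Call $f\in\mathcal B$ *excessive* if $f\ge0$ and $[f]$ is a supermartingale. The functions $1$, $\zeta$ and $1-\zeta$ are excessive. For $0\le\Delta\in\mathcal B$ and $\varepsilon\ge0$ let

$$T_\varepsilon(\Delta):=\inf\{t\ge0:[\Delta]_t\le\varepsilon\}.$$

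We use two classical facts; see [9], and [5, 13] for the Markov formulation. They hold for every $\varepsilon>0$, also when the clock starts at a stopping time.

**(F1)** For $f\le g$ in $\mathcal B$, the function

$$y(x)=\mathcal D(f,g)(x):=\sup_\tau\inf_\sigma\mathbb E^x\big([f]_\tau1_{\{\tau\le\sigma\}}+[g]_\sigma1_{\{\sigma<\tau\}}\big)$$

is unchanged if sup and inf are interchanged. It belongs to $\mathcal B$, and $f\le y\le g$. The process $[y]$ is a submartingale up to $T_\varepsilon(y-f)$ and a supermartingale up to $T_\varepsilon(g-y)$.

**(F2)** For $f\in\mathcal B$, the function $\mathcal Rf(x):=\sup_\tau\mathbb E^x[f]_\tau$ is the smallest excessive majorant of $f$. The process $[\mathcal Rf]$ is a martingale up to $T_\varepsilon(\mathcal Rf-f)$.

Keeping $z$ fixed, define $v_0:=0$ and $v_k:=\mathcal D(f_k,g_k)$, where

$$f_k:=v_{k-1}+(-1)^{k-1}z-\gamma_b,\qquad g_k:=v_{k-1}+(-1)^{k-1}z+\gamma_s.\tag{2.2}$$

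The first part of the next result is the dynamic programming principle of [3, 7] in our setting.

**Proposition 2.1.** *The game (2.1) has the value $v_n(x)$. Moreover, $v_n(x;z,\gamma_b,\gamma_s)=-v_n(x;-z,\gamma_s,\gamma_b)$.*

The game of [4] is the case $n=1$. Since both signs of $z$ are allowed, we may and do assume that the buyer has the lower fee. We write

$$\gamma:=\gamma_b,\qquad\delta:=\gamma_s-\gamma_b\ge0,\qquad c_m:=\gamma_s+m\delta,\qquad M:=\max(\alpha,p/r).$$

### 2.2. Candidate Strategies

Suppose that $2m+1$ rights remain and the buyer undoes each move of the seller. The seller can still impose a change by making all $m+1$ of her moves, at the net cost $(m+1)\gamma_s-m\gamma=c_m$. With an even number of rights she cannot do so. This suggests the gaps and exercise regions

$$b_k:=v_k-f_k,\quad s_m:=z+c_m-v_{2m+1},\qquad \mathcal E_k:=\{b_k=0\},\quad\mathcal K_m:=\{s_m=0\}.$$

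For $\varepsilon\ge0$, the *$\varepsilon$-strategies* are as follows. With $k$ rights left, the buyer exercises as soon as $[b_k]_t\le\varepsilon$. The seller does nothing if $k$ is even. If $k=2m+1$, she exercises as soon as $[s_m]_t\le\varepsilon$. For $\varepsilon=0$, these rules exercise at the first entry into $\mathcal E_k$ and $\mathcal K_m$.

## 3. Solution for a General Lévy Model

### 3.1. Parity and Cascades

**Theorem 3.1.** *The following hold for all $k,m\ge0$.*

1. *We have $0\le v_{k+2}-v_k\le\delta$. In particular, equal fees give $v_{2m}=0$ and $v_{2m+1}=v_1$.*
2. *The recursion (2.2) reduces to*
$$v_{2m+1}=\mathcal D(v_{2m}+z-\gamma,\;z+c_m),\qquad v_{2m+2}=\mathcal R(v_{2m+1}-z-\gamma).\tag{3.1}$$
3. *For $\varepsilon>0$, each player's $\varepsilon$-strategy guarantees $v_n(x)$ to within $n\varepsilon$.*
4. *We have $0\le b_{2m+2}\le s_m\le s_{m+1}$. Hence, under the $\varepsilon$-strategies, all remaining rights are used at the instant of the seller's first exercise.*

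Formula (3.1) describes a simpler game with the same value. The buyer alone switches. The seller may only end the switching, at a price that falls by $\delta$ after each round trip of the buyer.

### 3.2. The Value of Many Rights

For $a\ge0$, let $(P_a,Q_a)$ be the smallest solution of

$$P_a=\mathcal R(Q_a-z-a),\qquad Q_a=\mathcal R(P_a+z-\gamma).\tag{3.2}$$

These are the values of unlimited rights held by the buyer alone, with fee $a$ in one direction and $\gamma$ in the other. By Bismut's argument (Lemma A.2), they lie in $[0,M]$ and

$$Q_a-P_a=w_a:=\mathcal D(z-\gamma,z+a),$$

the value of a one-right game. For $\theta\ge0$ define

$$F_a^\theta:=P_a-\mathcal R(P_a-\theta).$$

The subtracted term is the price of a perpetual American call on $P_a$ with strike $\theta$, which expires at default.

**Theorem 3.2.** *For all $m\ge0$,*

$$F_{\gamma_s}^{m\delta}\le v_{2m}\le F_\gamma^{m\delta},\qquad w_{\gamma_s}+F_{\gamma_s}^{m\delta}\le v_{2m+1}\le w_\gamma+F_\gamma^{(m+1)\delta}.\tag{3.3}$$

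*For all $n\ge2$, everywhere on $(0,\infty)$,*

$$0\le 1_{\{n\text{ odd}\}}w_\gamma+F_\gamma^{\lceil n/2\rceil\delta}-v_n\le\Big(1+\frac M\gamma\Big)\min\Big(\delta,\frac M{\lfloor n/2\rfloor}\Big).\tag{3.4}$$

The error bound does not depend on the Lévy process. The map $\theta\mapsto F^\theta_\gamma$ is nondecreasing and 1-Lipschitz. It vanishes at $\theta=0$ and equals $P_\gamma$ for $\theta\ge M$. With $F_\gamma^\infty:=P_\gamma$, this gives the following.

**Corollary 3.1.** *Fix $\gamma$ and let $\delta$ depend on $n$. If $n\to\infty$ and $n\delta/2\to\theta\in[0,\infty]$, then*

$$v_n-1_{\{n\text{ odd}\}}w_\gamma\longrightarrow F_\gamma^\theta\quad\text{uniformly on }(0,\infty).$$

*In particular, for fixed $\delta>0$ we have $v_{2m}\to P_\gamma$ and $v_{2m+1}\to Q_\gamma$, whatever the value of $\gamma_s$.*

Thus, for given initial terms, many rights are worth the buyer's value of sole control if $\gamma_b<\gamma_s$. By symmetry, they are worth minus the seller's value of sole control if $\gamma_b>\gamma_s$. If $\gamma_b=\gamma_s$, the value alternates forever between zero and the one-right value.

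## 4. Solution for the Spectrally Negative Lévy Model

The following assumption is in force throughout this section.

**Assumption 4.1.** The process $X$ has no positive jumps and does not have monotone paths. The Lévy measure $\Pi$ of $-X$ has no atoms, and $\gamma<\alpha$.

Let $\nu\ge0$ be the Gaussian coefficient and $\overline\Pi(y):=\Pi(y,\infty)$. Let $W$ be the $r$-scale function, and let $\Phi>0$ be the point at which the Laplace exponent equals $r$. Put $\tau_B:=\inf\{t\ge0:X_t\notin(0,B)\}$.

We recall from [8] that $W$ vanishes on $(-\infty,0)$ and is continuous on $[0,\infty)$, and that $W_\Phi(x):=e^{-\Phi x}W(x)$ increases to a finite limit. Moreover,

$$\mathbb E^xD_{\tau_B}=W(x)/W(B),\qquad 0<x\le B,\tag{4.1}$$

$$\mathbb E^x\!\int_0^{\sigma_A}[f]_t\,dt=\int_A^\infty\!\big(e^{-\Phi(y-A)}W(x-A)-W(x-y)\big)f(y)\,dy,\qquad x>A\ge0,\tag{4.2}$$

$$\chi(x):=\mathbb E^x(e^{-r\sigma_0};X_{\sigma_0}=0)=\tfrac{\nu^2}2\big(W'(x)-\Phi W(x)\big).$$

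We denote (4.2) with $A=0$ by $Gf(x)$. For real $c$ we put

$$k_c:=(\alpha-c)\overline\Pi-p-rc.$$

### 4.1. Threshold Equilibria

Call $\mathcal E_k$ or $\mathcal K_m$ a *lower region* if it prescribes a step-up by the buyer or a step-down by the seller. Otherwise call it an *upper region*.

**Theorem 4.1.**

1. *Each lower region equals $(0,A]$ for some $A\in[0,\infty)$.*
2. *If $\Pi$ has a nonincreasing density, each upper region equals $[B,\infty)\cap(0,\infty)$ for some $B\in[0,\infty]$.*
3. *Suppose that $\nu=0$, or that every lower region of the $n$-right game is nonempty. Then the $0$-strategies form a Nash equilibrium.*

If $\nu>0$ and a lower region is empty, a player may wish to act just before $X$ creeps through zero. This obstruction is already present in [4, Theorem 3.2], and Theorem 3.1(3) still applies.

For one right, [4] needs no monotonicity of the Lévy density. For two rights the situation changes.

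**Proposition 4.1.** *There is a model satisfying Assumption 4.1, with uniformly distributed jumps, in which the upper region $\mathcal E_2$ is nonempty and is not a half-line.*

### 4.2. The Limit in Terms of the Scale Function

Let $w:=\mathcal D(-C-\gamma,-C+\gamma)$. This is the one-right step-down value with equal fees, which [4] computes by smooth fit. The function $w+C$ is continuous and nonincreasing (Lemmas A.3 and A.6). Let

$$A^*:=\sup\{w+C=\gamma\},\qquad B^*:=\inf\{w+C=-\gamma\}$$

be its exercise thresholds, with $\sup\emptyset=0$ and $\inf\emptyset=\infty$.

Write $P^\uparrow$ and $P^\downarrow$ for the buyer's values of sole control with fee $\gamma$, when the next move is a step-up or a step-down respectively. Then $P_\gamma=P^\uparrow$ if $z=-C$, and $P_\gamma=P^\downarrow$ if $z=C$. Define

$$\Lambda_{c,A}(x):=\int_0^A\big(e^{-\Phi y}W(x)-W(x-y)\big)k_c(y)\,dy+(\alpha-c)^+\chi(x).$$

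**Theorem 4.2.** *Let $\theta>0$.*

1. *We have $P^\uparrow=\Lambda_{\gamma,A^*}$ and $P^\downarrow=P^\uparrow+w$.*
2. *We have $\mathcal R(P^\uparrow-\theta)=\Lambda_{\gamma+\theta,A_\theta}$. Here $A_\theta$ is the largest root $A\in(0,A^*)$ of*
$$\theta\int_A^\infty e^{-\Phi y}\big(r+\overline\Pi(y)\big)dy=\int_A^{A^*}e^{-\Phi y}k_\gamma(y)\,dy,\tag{4.3}$$
*and $A_\theta=0$ if there is no root.*
3. *We have $\mathcal R(P^\downarrow-\theta)(x)=W(x)\sup_{B\ge x}\,(P^\downarrow(B)-\theta)^+/W(B)$.*

So the one-right solution, together with one scalar equation or maximization, gives the value of $n$ rights to within (3.4).

## 5. Exponential Jumps and Brownian Motion

**Exponential jumps.** Let $\overline\Pi(y)=\lambda e^{-\eta y}$, as in the numerical study of [4], and let $\gamma<\alpha$. All exercise regions are then of threshold type, and (4.3) becomes

$$\theta\Big(\frac r\Phi+\frac{\lambda e^{-\eta A}}{\Phi+\eta}\Big)=(\alpha-\gamma)\lambda e^{-\eta A}\,\frac{1-e^{-(\Phi+\eta)(A^*-A)}}{\Phi+\eta}-(p+r\gamma)\frac{1-e^{-\Phi(A^*-A)}}{\Phi}.$$

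**Brownian motion.** Let $\Pi=0$, $\nu>0$, $z=-C$ and $a\le\alpha$. Lemma A.2 gives $Q_a+C-a\le(\alpha-a)\zeta$. Stopping just above zero then shows that $P_a=(\alpha-a)\zeta$. In the same way, $\mathcal R(P_a-\theta)=(\alpha-a-\theta)^+\zeta$. Hence the two bounds on $v_{2m}$ in (3.3) coincide whenever $c_m\le\alpha$, and

$$v_{2m}=m\delta\,\zeta.$$

The buyer steps up when default is imminent. This forces a cascade, in which he collects $\delta$ for each pair of rights.

## 6. Conclusions

When steps can be reversed, the value of many rights is governed by their parity and by the product of their number and the fee difference. A small asymmetry in the fees can therefore transfer the whole switching option to one party. Our arguments rely on the possibility of immediate reversal. Waiting periods between exercises, and fees that depend on the direction of the step, are not covered.

## Appendix A. Proofs

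### A.1. The General Model

The operators $\mathcal D$ and $\mathcal R$ are monotone, and $\mathcal R$ is sublinear.

**Lemma A.1.** *Let $f\le g$, $g'$ and $y$ belong to $\mathcal B$.*

(a) *If $u$ is excessive, then $\mathcal D(f+u,g+u)\le\mathcal D(f,g)+u$ and $\mathcal R(f+u)\le\mathcal Rf+u$.*

(b) *Suppose $y\ge f$. Suppose also that for every $x$ and $\varepsilon>0$ there is a stopping time $\sigma$ such that $[y]$ is a supermartingale up to $\sigma$ and $[g-y]_\sigma\le\varepsilon$. Then $\mathcal D(f,g)\le y$. The symmetric conditions give $\mathcal D(f,g)\ge y$.*

(c) *If $\mathcal Rf\le g$, then $\mathcal D(f,g)=\mathcal Rf$. If $\mathcal D(f,g')\le g\le g'$, then $\mathcal D(f,g)=\mathcal D(f,g')$.*

*Proof.* Part (a) follows from $\mathbb E^x[u]_{\tau\wedge\sigma}\le u(x)$. In (b), any $\tau$ played against $\sigma$ yields at most $\mathbb E^x[y]_{\tau\wedge\sigma}+\varepsilon\le y(x)+\varepsilon$. In (c), let $y$ be the claimed value. The inequality $\mathcal D(f,g)\le y$ is immediate. The reverse follows from (b), using $y\le g$ and the time $T_\varepsilon(y-f)$. ∎

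**Proof of Proposition 2.1.** Let $Y_j$ be the $j$th summand of (2.1), and put $k=n-j+1$. Let the buyer use his $\varepsilon$-strategy. Whatever stopping times the seller chooses, (F1) gives $\mathbb E^x[v_k]_{\rho_{j-1}}\le\mathbb E^x[v_k]_{\rho_j}$. Also,

$$[v_k]_{\rho_j}\le Y_j+[v_{k-1}]_{\rho_j}+\varepsilon.$$

This follows from $v_k\le g_k$ if only the seller stops, and from $[b_k]_{\rho_j}\le\varepsilon$ otherwise. Summing over $j$ shows that (2.1) is at least $v_n(x)-n\varepsilon$.

Symmetrically, the seller holds (2.1) to at most $v_n(x)+n\varepsilon$ by any rule with the following property in each round:

$$[v_k]\text{ is a supermartingale until she stops, and }[g_k-v_k]\le\varepsilon\text{ when she does.}\tag{A.1}$$

Such a rule exists by (F1). The symmetry follows by induction from $\mathcal D(-g,-f)=-\mathcal D(f,g)$, which is a consequence of (F1) and Lemma A.1(b). ∎

**Proof of Theorem 3.1.** Inserting $f_{k+1}\le v_{k+1}\le g_{k+1}$ into (2.2) gives

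$$f_{k+2}\le v_k+\delta\le g_{k+2}.\tag{A.2}$$

If $v_{2m}$ is excessive, then (A.2) implies $\mathcal Rf_{2m+2}\le v_{2m}+\delta\le g_{2m+2}$. Lemma A.1(c) gives $v_{2m+2}=\mathcal Rf_{2m+2}$, which is again excessive. Starting from $v_0=0$, this proves the second formula in (3.1). It also shows that $0\le v_2\le\delta$.

Next, $f_{k+3}-f_{k+1}=g_{k+3}-g_{k+1}=v_{k+2}-v_k$. Part (1) therefore follows by induction from monotonicity and Lemma A.1(a). In particular $v_{2m}\le m\delta$, so that $g_{2m+1}\le z+c_m$.

Put $y_m:=\mathcal D(f_{2m+1},z+c_m)$. Then $y_0=v_1$. Suppose $y_{m-1}=v_{2m-1}$. Both obstacles of $y_m$ exceed those of $y_{m-1}$ by at most $\delta$. By Lemma A.1(a) and (A.2),

$$y_m\le v_{2m-1}+\delta\le g_{2m+1}\le z+c_m.$$

Lemma A.1(c) gives $y_m=v_{2m+1}$, which completes (2).

By (3.1) and $g_{2m+1}\le z+c_m$, the seller's $\varepsilon$-strategy satisfies (A.1). The buyer's was treated above, so (3) holds.

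Finally, $s_{m+1}-s_m=\delta-(v_{2m+3}-v_{2m+1})\ge0$ and $s_m-b_{2m+2}=(m+1)\delta-v_{2m+2}\ge0$. Hence $[s_m]_t\le\varepsilon$ implies the same bound for $b_{2m},s_{m-1},b_{2m-2},\dots,s_0$. This proves (4). ∎

For later use, we note that part (1) gives

$$b_k+b_{k+1}\ge2\gamma,\qquad b_{2m+1}+s_m\ge2\gamma.\tag{A.3}$$

The next lemma is classical. The identity for $Q_a-P_a$ is Bismut's [2], and the excessivity of $F_a^\theta$ is an instance of Mokobodzki's theorem on réduites. Write $z=u_1-u_2$, where $u_1,u_2$ are $\alpha\zeta$ and $\frac pr(1-\zeta)$ in the appropriate order.

**Lemma A.2.** *The smallest solution of (3.2) exists and satisfies $Q_a\le u_1$, $P_a\le u_2$ and $Q_a-P_a=w_a$. Both components are convex and nonincreasing in $a$. The function $F_a^\theta$ is excessive. With $\xi_a:=Q_a-z-a$, we have*

$$N_a^\theta:=\mathcal R(P_a-\theta)=\mathcal R(\xi_a-\theta).\tag{A.4}$$

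*Proof.* Iterate (3.2) from zero. By induction the iterates increase, are bounded by $u_2$ and $u_1$, and are convex and nonincreasing in $a$. Bounded increasing limits of excessive functions are excessive, and $\mathcal R$ commutes with increasing limits. So the limit is the smallest solution.

The function $y=Q_a-P_a$ lies between $z-\gamma$ and $z+a$. By (F2), $[P_a]$ is a martingale up to $T_\varepsilon(z+a-y)$, and $[Q_a]$ is one up to $T_\varepsilon(y-z+\gamma)$. Lemma A.1(b) gives $y=w_a$.

Since $\xi_a-\theta\le P_a-\theta=\mathcal R\xi_a-\theta\le\mathcal R(\xi_a-\theta)$, we obtain (A.4).

Let $F=F_a^\theta$, so that $0\le F\le\theta$, and let $S=T_\varepsilon(\theta-F)$. The process $[N_a^\theta]$ is a martingale up to $S$, so $F(x)\ge\mathbb E^x[F]_{S\wedge t}$. On $\{S\le t\}$ we have $[F]_S\ge\theta D_S-\varepsilon\ge[F]_t-\varepsilon$. Letting $\varepsilon\downarrow0$ gives $F(x)\ge\mathbb E^x[F]_t$, and the Markov property completes the proof. ∎

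**Proof of Theorem 3.2.** *Upper bounds.* Take $a=\gamma$ and drop the subscript. Suppose $v_{2m}\le P-N^{m\delta}$, which holds for $m=0$. Put $\theta=(m+1)\delta$ and $y=Q-N^\theta$. Then

$$y\ge P+z-\gamma-N^{m\delta}\ge f_{2m+1},\qquad z+c_m-y=N^\theta-(\xi-\theta).$$

By (A.4) and (F2), $[N^\theta]$ is a martingale up to $T_\varepsilon(z+c_m-y)$. Hence $[y]$ is a supermartingale up to that time. Now (3.1) and Lemma A.1(b) give $v_{2m+1}\le y=w_\gamma+F^\theta$. Since $F^\theta$ is excessive,

$$v_{2m+2}\le\mathcal R(\xi-N^\theta)\le\mathcal RF^\theta=F^\theta.$$

This closes the induction.

*Lower bounds.* Now take $a=\gamma_s$, and suppose $v_{2m}\ge P-N^{m\delta}$. We have $Q=\mathcal R(P+z-\gamma)\le P+z+\gamma_s$. So (2.2) and Lemma A.1(a),(c) give

$$v_{2m+1}\ge\mathcal D(P+z-\gamma,P+z+\gamma_s)-N^{m\delta}=Q-N^{m\delta}.$$

Using $N^{m\delta}\le N^{(m+1)\delta}+\delta$, we obtain

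$$v_{2m+2}\ge\mathcal R(\xi+\delta-N^{m\delta})\ge\mathcal R(\xi-N^{(m+1)\delta})\ge P-N^{(m+1)\delta}.$$

This proves (3.3).

*The error.* Let $m=\lfloor n/2\rfloor$, $\eta=\min(\delta,M/m)$ and $a=\gamma+\eta$. Let $V_a$ denote $P_a$ for even $n$ and $Q_a$ for odd $n$. By (2.2), $v_n$ is nondecreasing in $\gamma_s$. The lower bounds, applied with seller's fee $a\le\gamma_s$, therefore give $v_n\ge V_a-N_a^{m\eta}$. By convexity,

$$V_\gamma\le\frac\gamma aV_a+\frac\eta aV_0\le V_a+\frac{M\eta}\gamma.$$

If $\eta=\delta$, then $N_a^{m\eta}\le N_\gamma^{m\delta}\le N_\gamma^{\lceil n/2\rceil\delta}+\eta$. Otherwise $m\eta=M$ and $N_a^{m\eta}=0$. In both cases

$$v_n\ge V_\gamma-N_\gamma^{\lceil n/2\rceil\delta}-(1+M/\gamma)\eta.$$

Together with the upper bounds, this is (3.4). ∎

### A.2. The Spectrally Negative Model

The compensation formula gives $\zeta=G\overline\Pi+\chi$, and we also have $1-\zeta=rG1$. Hence

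$$C-c=Gk_c+(\alpha-c)\chi,\qquad 1=G(r+\overline\Pi)+\chi.\tag{A.5}$$

By the strong Markov property, every stopping time $T$ satisfies

$$C(x)-c=\mathbb E^x\Big([C-c]_T+\int_0^T[k_c]_t\,dt\Big)+(\alpha-c)\,\mathbb E^x\big(e^{-r\sigma_0};X_{\sigma_0}=0,\ \sigma_0\le T\big).\tag{A.6}$$

Almost surely no jump lands exactly at zero. So the last term vanishes if $T\le\sigma_A$ for some $A>0$. By the same fact and quasi-left-continuity, a bounded function $u$ satisfies

$$\lim_{A\downarrow0}\mathbb E^x[u]_{\sigma_A}=u(0+)\chi(x)\tag{A.7}$$

whenever $u(0+)$ exists. If $\nu=0$, the limit is zero for every bounded $u$.

We also use the following localization. If $\Delta$ is bounded away from zero on an open set, then a sub- or supermartingale property that holds up to every $T_\varepsilon(\Delta)$ holds until the exit from that set.

**Lemma A.3.** *If $f\le g$ are bounded and continuous, so is $y=\mathcal D(f,g)$. Consequently $v_k$, $P_\gamma$, $Q_\gamma$ and $F_\gamma^\theta$ are continuous.*

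*Proof.* Fix $x_0>\eta>0$. Let $\omega$ bound the oscillations of $f$ and $g$ on $I=(x_0-\eta,x_0+\eta)$. For $x<x'$ in $I$, let $T$ be the exit time from $(x_0-\eta,x')$. By (4.1), $\mathbb E^x(e^{-rT};X_T=x')\to1$ as $x,x'\to x_0$.

Put $S=T\wedge T_\varepsilon(y-f)$. Since $f\le y(x')+\omega$ on $I$, we have $[y]_S\le e^{-rS}(y(x')+\omega)+\varepsilon$ on $\{X_T=x'\}$. So (F1) gives $y(x)\le y(x')+\omega+\varepsilon+o(1)$. The same argument with $g$ gives the matching lower bound. Now let $\varepsilon,\eta\downarrow0$.

The last assertion follows from (2.2) and the uniform convergence in Corollary 3.1. ∎

**Lemma A.4.** *Let $y$ and $\Delta\ge0$ be bounded and continuous, and let $[y]$ be a submartingale up to $T_\varepsilon(\Delta)$ for all $\varepsilon>0$. Suppose that $\nu=0$, or $\Delta$ vanishes near zero, or $\liminf_{x\downarrow0}\Delta(x)>0$. Then $[y]$ is a submartingale up to $T_0(\Delta)$.*

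*Proof.* As $\varepsilon\downarrow0$, the times $T_\varepsilon$ increase to some $T\le T_0\le\sigma_0$. By quasi-left-continuity, $X_{T_\varepsilon}\to X_T$ on $\{T<\infty\}$. If $T<\sigma_0$, then $\Delta(X_T)=0$. Thus $T=T_0$ in all cases.

The convergence $[y]_{T_\varepsilon}\to[y]_T$ can fail only if $T_\varepsilon<T=\sigma_0<\infty$ for all $\varepsilon$. On that event $X_{\sigma_0}=0$, $X_{T_\varepsilon}\to0$ and $0<\Delta(X_{T_\varepsilon})\to0$. Each of the three hypotheses excludes this. Bounded convergence completes the proof. ∎

**Lemma A.5.** *Let $c>0$ and $f=\pm C-c$. Let $y\ge f$ be bounded and continuous, put $\Delta=y-f$, and suppose $\Delta(x_0)=0$. Assume that $[y]$ is a submartingale up to every $T_\varepsilon(\Delta)$, and a supermartingale until the exit from a neighbourhood of $x_0$.*

(a) *If $f=C-c$, then $k_c(x_0)\ge0$ and $\Delta=0$ on $(0,x_0]$.*

(b) *If $f=-C-c$ and $\Pi$ has a nonincreasing density $\pi$, then $\Delta=0$ on $[x_0,\infty)$.*

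*Proof.* Let $T$ be the exit time from $(x_0-\eta,x_0+\eta)$, with $\eta$ small.

(a) We have $f(x_0)\ge\mathbb E^{x_0}[y]_T\ge\mathbb E^{x_0}[f]_T$. So (A.6) gives $\mathbb E^{x_0}\int_0^T[k_c]_t\,dt\ge0$. Since $k_c$ is continuous and $\eta$ is arbitrary, $k_c(x_0)\ge0$. This forces $c<\alpha$, and hence $k_c\ge0$ on $(0,x_0]$.

For $x<x_0$, the absence of positive jumps gives $S:=T_\varepsilon(\Delta)\le\tau_{x_0}$. By (A.6) again,

$$y(x)\le\mathbb E^x[y]_S\le\mathbb E^x[f]_S+\varepsilon\le f(x)+\varepsilon.$$

(b) Apply (A.6) with $-c$ in place of $c$. Without any use of the density, this gives

$$0\ge\mathbb E^{x_0}\Big([\Delta]_T+\int_0^T[k_{-c}]_t\,dt\Big).\tag{A.8}$$

In the first term, keep only the exits by a jump and apply the compensation formula. Since $k_{-c}$ and $\pi$ are nonincreasing, we obtain

$$k_{-c}(x)+\int_0^{x_0-\eta}\Delta(u)\pi(x-u)\,du\le0,\qquad x\ge x_0+\eta.$$

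Letting $\eta\downarrow0$ shows that $L(x):=k_{-c}(x)+\int_0^{x_0}\Delta(u)\pi(x-u)\,du\le0$ for all $x>x_0$.

For such $x$, put $S=T_\varepsilon(\Delta)\wedge\sigma_{x_0}$. Then $[\Delta]_S\le\varepsilon$ unless $X$ jumps into $(0,x_0)$ at time $S$. The submartingale property, (A.6) and the compensation formula give

$$\Delta(x)\le\mathbb E^x\Big([\Delta]_S+\int_0^S[k_{-c}]_t\,dt\Big)\le\varepsilon+\mathbb E^x\int_0^S[L]_t\,dt\le\varepsilon.\qquad∎$$

**Proof of Theorem 4.1.** We apply Lemma A.5 to each row of the following table. For $m=0$, omit $b_{2m}$.

| Region | $y$ | $f$ | $\Delta$ | $\Delta'$ |
|---|---|---|---|---|
| $\mathcal K_m$ | $-v_{2m+1}$ | $-z-c_m$ | $s_m$ | $b_{2m+1}$ |
| $\mathcal E_{2m+1}$ | $v_{2m+1}-v_{2m}$ | $z-\gamma$ | $b_{2m+1}$ | $s_m\wedge b_{2m}$ |
| $\mathcal E_{2m+2}$ | $v_{2m+2}-v_{2m+1}$ | $-z-\gamma$ | $b_{2m+2}$ | $b_{2m+1}$ |

By (3.1), (F1) and (F2), the process $[y]$ is a submartingale up to $T_\varepsilon(\Delta)$ and a supermartingale up to $T_\varepsilon(\Delta')$. In the last row, the first claim uses $b_{2m+2}\le s_m$.

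By (A.3), $\Delta'\ge2\gamma$ wherever $\Delta=0$. So the local supermartingale hypothesis holds at every point of the region. The regions are closed in $(0,\infty)$, and the lower ones are exactly those with $f=C-c$. Since $k_c<0$ near infinity, (1) and (2) follow.

For (3), we check that each gap satisfies a hypothesis of Lemma A.4. This is clear if $\nu=0$. Otherwise the gap of each lower region vanishes near zero. Of $\mathcal E_{2m+1}$ and $\mathcal K_m$, one is lower and one is upper. If $\mathcal E_{2m+2}$ is upper, then $\mathcal E_{2m+1}$ is lower. So (A.3) shows that the gap of each upper region is at least $2\gamma$ near zero.

The sub- and supermartingale properties used for Theorem 3.1(3) therefore hold with $\varepsilon=0$. Each $0$-strategy guarantees $v_n(x)$ exactly. ∎

**Lemma A.6.** *If $z=C$, then $v_{2m}$, $v_{2m+1}-C$ and $F_\gamma^\theta$ are nondecreasing in $x$. Also, $w+C$ is nonincreasing.*

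*Proof.* Put $H_t:=p\int_0^tD_u\,du-\alpha e^{-r\sigma_0}1_{\{\sigma_0\le t\}}$, so that $\mathbb E^x[C]_T=C(x)+\mathbb E^xH_T$. By (3.1), $h:=v_{2m+1}-C$ is the value of the stopping game with payoff processes $H+[v_{2m}-\gamma]$ and $H+[c_m]$.

Couple all starting points by translation. If $u\ge-\alpha$ is nondecreasing, then $H_t+[u]_t$ is pathwise nondecreasing in $x$. To see this for two starting points, compare them before, between and after their default times.

So $h$ is nondecreasing whenever $v_{2m}$ is. The same coupling then shows that $v_{2m+2}=\mathcal R((h-\gamma)^+)$ is nondecreasing, which closes the induction. Corollary 3.1 with $\delta=\theta/m$ gives the claim for $F_\gamma^\theta$. For $\delta=0$, symmetry gives $v_1=-w$. ∎

**Proof of Theorem 4.2.** (1) We have $P^\uparrow=\mathcal R(P^\downarrow+C-\gamma)$, $P^\downarrow=\mathcal R(P^\uparrow-C-\gamma)$ and $P^\downarrow-P^\uparrow=w$. The gaps between value and reward are $\gamma-(w+C)$ and $\gamma+(w+C)$ respectively. Lemma A.2 gives

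$$P^\downarrow\le\tfrac pr(1-\zeta),\qquad C-\gamma\le P^\uparrow\le(\alpha-\gamma)\zeta.$$

So if $\nu>0$, then $P^\downarrow(0+)=0$ and $P^\uparrow(0+)=\alpha-\gamma$.

Suppose $A^*=0$. Then the first gap is bounded away from zero on $(A,\infty)$ for each $A>0$. Hence $P^\uparrow(x)=\mathbb E^x[P^\uparrow]_{\sigma_A}$, and (A.7) gives $P^\uparrow=(\alpha-\gamma)\chi=\Lambda_{\gamma,0}$.

Suppose $A^*>0$. Then $A^*<B^*$, and Lemma A.4 applies to both gaps. So $[P^\uparrow]$ is a martingale up to $\sigma_{A^*}$, and $[P^\downarrow]$ is one up to $\tau_{B^*}$. By (4.1), $P^\downarrow=qW$ on $(0,B^*)$ for a constant $q\ge0$, with $q=0$ if $B^*=\infty$. Therefore $P^\uparrow\ge\xi:=C-\gamma+qW$ on $(0,B^*)$, with equality on $(0,A^*]$.

Stop $[W]$ at $\sigma_A\wedge\tau_B$ and let $B\to\infty$. This gives $\mathbb E^x[W]_{\sigma_A}=W(x)-e^{\Phi A}W(x-A)$ for $x>A$. Together with (A.6) and (4.2), we obtain, for $0<A\le A^*$ and $x>A$,

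$$\mathbb E^x[P^\uparrow]_{\sigma_A}-\xi(x)=\int_A^xW(x-y)k_\gamma(y)\,dy-e^{\Phi A}W(x-A)\,\kappa(A),\tag{A.9}$$

where $\kappa(A):=q+\int_A^\infty e^{-\Phi y}k_\gamma(y)\,dy$.

The left side is nonnegative if $A=A^*<x<B^*$. It is nonpositive if $A<A^*=x$, because $P^\uparrow$ is excessive. In each case divide by $W(x-A)$ and let $x-A\downarrow0$. The integral term disappears, so $\kappa(A^*)=0$.

Now (A.9) and (4.2) show that $P^\uparrow=C-\gamma-G(k_\gamma1_{(A^*,\infty)})$ on all of $(0,\infty)$. By (A.5), this is $\Lambda_{\gamma,A^*}$.

(2) Put $c=\gamma+\theta$ and

$$\ell:=\theta(r+\overline\Pi)-k_\gamma1_{(0,A^*]},\qquad J(A):=\int_A^\infty e^{-\Phi y}\ell(y)\,dy.$$

Then $\ell=-k_c$ on $(0,A^*]$ and $\ell>0$ on $(A^*,\infty)$. By (1) and (A.5), $P^\uparrow-\theta=-G\ell+(\alpha-c)\chi$. Equation (4.3) says that $J(A)=0$, so $J>0$ on $(A_\theta,\infty)$.

If $A_\theta>0$, then $\ell$ is negative somewhere in $(A_\theta,A^*]$. Hence $c<\alpha$ and $k_c\ge0$ on $(0,A_\theta]$. Thus $N:=\Lambda_{c,A_\theta}$ is excessive in all cases.

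The kernel of $G$ is $e^{\Phi(x-y)}(W_\Phi(x)-W_\Phi(x-y))$, and $G|\ell|<\infty$ by (A.5). Fubini's theorem gives

$$N(x)-\big(P^\uparrow(x)-\theta\big)=e^{\Phi x}\int_{[0,x)}J\big((x-u)\vee A_\theta\big)\,W_\Phi(du)+(c-\alpha)^+\chi(x)\ge0,$$

where $W_\Phi(du)$ includes the atom $W(0)$ at zero. So $\mathcal R(P^\uparrow-\theta)\le N$.

If $A_\theta>0$, the displayed difference vanishes on $(0,A_\theta]$. Then $N(x)=\mathbb E^x[N]_{\sigma_{A_\theta}}=\mathbb E^x[P^\uparrow-\theta]_{\sigma_{A_\theta}}$, which gives equality. If $A_\theta=0$, equality follows from (A.7) when $c<\alpha$, and from never stopping when $c\ge\alpha$.

(3) Here $z=C$, and the gap is $\theta-F_\gamma^\theta$. It is continuous and nonincreasing, and it tends to $\theta$ at zero if $\nu>0$. By Lemma A.4, it is optimal to stop on first entering the zero set of the gap. This set is a half-line or is empty. So the supremum may be restricted to the times $\tau_B$ with $B\ge x$ and to never stopping. Now apply (4.1). ∎

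**Proof of Proposition 4.1.** Let $X$ have unit drift and no Gaussian part. Let it jump downward at rate one, with sizes uniform on $[3,\beta]$. Take $p=1$ and $z=C$.

As $\beta\downarrow3$ and $r\downarrow0$, $\Phi$ tends to the positive root of $\Phi=1-e^{-3\Phi}$, which lies in $(0.9,0.96)$. We can therefore fix $\beta\in(3,3.1)$ and $r,\gamma>0$ such that

$$\Phi>0.9,\qquad(1/\Phi-2\gamma)\,e^{-(1+r)(2\beta-6)}>1.\tag{A.10}$$

Choose $\alpha$ so large that $\int_3^\infty e^{-\Phi y}k_\gamma(y)\,dy>0$. Finally take $\gamma_s\ge M$, which makes the seller inactive.

By Lemma A.1(c), $v_1=\mathcal R(C-\gamma)$. This is the one-player problem of [10]. The argument for Theorem 4.2(2), with $\ell=-k_\gamma$ and $c=\gamma$, shows that $v_1=C-\gamma$ on $(0,3]$. So $f_2=-2\gamma$ there. With $H$ as in Lemma A.6,

$$f_2(x)=\sup_\tau\mathbb E^x(H_\tau-\gamma D_\tau)-\gamma.$$

No jump from above $\beta$ causes default. Taking $\tau=\sigma_\beta$ and letting $x\downarrow\beta$, we obtain $f_2(\beta)\ge1/\Phi-2\gamma>1$ from (4.2) and $W(0)=1$. Also, $X$ has mean drift below $-2$, so Wald's identity gives $f_2(x)\le\mathbb E^x\sigma_0\le(x+\beta)/2$. For $x\ge6$ it follows that

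$$\frac{f_2(x)}{W(x)}\le\frac{(x+\beta)e^{-\Phi(x-\beta)}}{2W(\beta)}<\frac1{W(\beta)}<\frac{f_2(\beta)}{W(\beta)}.$$

Hence $f_2/W$ attains a positive maximum $q$ at some $x_1\in(3,6)$. Since $[W]$ is a nonnegative local martingale, $v_2\le qW$. Therefore $x_1\in\mathcal E_2$.

From any $x\in[6-\beta,3]$, the process reaches $\beta$ within time $2\beta-6$ if it does not jump. By (A.10), $b_2(x)\ge v_2(x)>1$. By continuity, every jump from a small neighbourhood of $6$ thus lands where $b_2>1$. Jumps occur at rate one and $k_{-\gamma}\ge-1$. So the right side of (A.8) is positive for $x_0=6$, $c=\gamma$ and $\Delta=b_2$. Hence $6\notin\mathcal E_2$, although $x_1<6$. ∎
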